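# FedLASE Revisited: A Short Convergence Proof for System-Heterogeneous FL via Term-by-Term Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodel extraction lets clients of unequal capacity train one federated model. The convergence theorem for FedLASE bounds the mean squared gradient on the trained coordinates by $\mathcal O(1/\sqrt T)$ plus a residual determined by the clients' resource levels. We give a half-page proof of this theorem, for both IID and non-IID data. The proof applies one scalar inequality to each coordinate of each local step, then sums with the server's averaging weights. It needs no variance estimate, no decomposition of the aggregated update and no step-size restriction, and it gives the best possible coefficient for the residual. We also examine a stricter reading, in which the gradient assumptions hold only before the straight-through rescaling. Under that reading the same proof covers IID data, and a two-client example shows that the non-IID statement fails.

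## 1 Introduction

In federated learning (FL), many clients train a common model on data that they do not share [2]. Their devices often differ so much that only a few can hold the whole model. Submodel extraction gives each client a masked copy and averages every parameter over the clients that trained it. FedLASE [1] chooses these masks layer by layer, and its main theorem relates convergence to the distribution of client resources.

The relevant analyses fall into three groups. The first treats local SGD with full models [3]. The second treats pruned or masked SGD along a single sequence of iterates [4, 5]. The third combines local steps with client-dependent masks [1, 6, 7], so that different coordinates are averaged over different sets of clients.

The closest predecessor of the FedLASE theorem is due to Zhou et al. [6], and the proof in [1] has the same plan as theirs. Both compare the *aggregated* update with the true gradient, estimate its bias and its noise separately, and treat IID and non-IID noise as two cases.

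We make the comparison *before* aggregation. At that stage it involves only three real numbers: a global partial derivative $a$, a local partial derivative $b$, and a rescaling factor $w\in[1,W]$. They satisfy

$$a^2\le w(a^2+b^2)=2awb+w(a-b)^2\le 2awb+W(a-b)^2. \tag{1}$$

After summation, the first term on the right is controlled by the decrease of the loss, and the second by the distance between the local and global models.

This paper contributes the following.

- We prove Theorem 1 of [1] using only Eq. (1), Jensen's inequality and the descent inequality for smooth functions.
- We obtain an explicit bound that holds for every step size and has a sharp residual coefficient.
- We determine in which of the two data settings the theorem survives when the straight-through factor is kept outside the gradient assumptions.

Sections 2 and 3 describe the setting and the algorithm. Section 4 states the theorem, Section 5 gives comparisons and examples, and Section 6 concludes. Appendix A credits the ideas used, and Appendix B contains the proof.

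## 2 Preliminaries

There are $N$ clients with losses $F_n:\mathbb R^d\to\mathbb R$, and the objective is $F=\frac1N\sum_nF_n$. Training starts from a fixed point $\theta_0$. We assume that $\Delta=F(\theta_0)-\inf F$ is finite; the proof in [1] uses $F\ge0$. The symbol $\odot$ denotes the entrywise product.

**Definition 1: (Heterogeneous System [1])** In the system $\{\mathrm{level}_1,\dots,\mathrm{level}_p\}\_\{N_1,\dots,N_p\}$, the clients form $p$ groups. Group $j$ has $N_j$ members, each able to hold a fraction $\mathrm{level}_j\in(0,1]$ of the parameters.

## 3 FedLASE: The Update Rule

### 3.1 Submodel Extraction

In round $t$ the server samples a set $\mathcal A_t$ of clients and gives client $n$ a mask $M_t^n\in\{0,1\}^d$. The mask retains the first and last layers, the normalization layers and the biases. The remaining budget is divided among the other layers, and each keeps its entries of largest magnitude, down to a threshold. Our proof allows any masks that are chosen before local training begins and satisfy Assumption 1 below.

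### 3.2 Local Training and Submodel Aggregation

Each sampled client takes $K$ steps:

$$\theta^n_{t,0}=\theta_t\odot M^n_t,\qquad \theta^n_{t,k+1}=\theta^n_{t,k}-\eta\,M^n_t\odot w^n_{t,k}\odot g^n_{t,k}. \tag{2}$$

Here $g^n_{t,k}$ is the stochastic gradient to which the assumptions refer. The entries of $w^n_{t,k}$ lie in $[1,W]$ and are known before the minibatch is drawn.

FedLASE uses the straight-through estimator (STE) of [7]. For a parameter with value $x$ and threshold $\tau\ge0$, it multiplies the partial derivative by

$$1+\frac{2|x|\tau}{(|x|+\tau)^2}\in[1,3/2],$$

which we set to $1$ when $x=\tau=0$. This fits Eq. (2) in two ways.

- **Source convention ($W=1$).** The factor is part of $g$, and $w\equiv1$. This is how [1] proceeds: its Eqs. (13), (14) and (16) apply the gradient assumptions to the STE-adjusted gradient.
- **Raw convention ($W=3/2$).** The vector $g$ is the plain minibatch gradient, and $w$ is the STE factor.

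Let $\mathcal N_{t,i}$ be the set of sampled clients that retain coordinate $i$, and let $\mathcal I_t=\{i:\mathcal N_{t,i}\ne\emptyset\}$. The server sets

$$\theta_{t+1,i}=\frac1{|\mathcal N_{t,i}|}\sum_{n\in\mathcal N_{t,i}}\theta^n_{t,K,i}\qquad(i\in\mathcal I_t) \tag{3}$$

and leaves the other coordinates unchanged. Let $\Gamma\ge1$ be a constant with $|\mathcal N_{t,i}|\ge\Gamma$ for all $t$ and all $i\in\mathcal I_t$. The choice $\Gamma=1$ is always valid.

## 4 Theoretical Analysis

The resource levels enter through the following hypothesis of [1].

**Assumption 1: (Model Reduction Noise)** There are constants $\delta_j\ge0$ such that, in every round, each client $n$ of group $j$ satisfies

$$\|\theta_t-\theta_t\odot M^n_t\|^2\le(1-\mathrm{level}_j)\,\delta_j^2\,\|\theta_t\|^2.$$

Assumptions 2–5, also from [1], are stated in Appendix B.1. They concern $L$-smoothness, a second-moment bound $G$, and gradient noise for IID and for non-IID data. Write

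$$\rho=\sum_{j=1}^pN_j(1-\mathrm{level}_j)\delta_j^2,\qquad R_T=\frac\rho T\sum_{t=0}^{T-1}\mathbb E\|\theta_t\|^2,\qquad \mathcal E_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\sum_{i\in\mathcal I_t}\big(\nabla F(\theta_t)\big)_i^2 .$$

**Theorem 1:** Let Assumptions 1–3 hold, together with either Assumption 4, or Assumption 5 and $W=1$. For any $\eta>0$, put $\gamma=\eta K$. Then

$$\mathcal E_T\le\frac{2\Delta}{\gamma T}+\frac{W^2NG}{\Gamma}\,L\gamma\,(1+WL\gamma)+\frac{WL^2}{\Gamma}R_T. \tag{4}$$

In particular, if $\eta=\Theta(1/(K\sqrt T))$, then

$$\mathcal E_T\le\mathcal O\Big(\frac1{\sqrt T}\Big)+\frac{WL^2}{\Gamma T}\sum_{t=0}^{T-1}\sum_{j=1}^pN_j(1-\mathrm{level}_j)\delta_j^2\,\mathbb E\|\theta_t\|^2. \tag{5}$$

**Remark 1:** The case $W=1$ gives both the IID and the non-IID parts of Theorem 1 in [1]. The bound there has one more nonnegative term, $\mathcal O(1/\sqrt T)R_T$, which is not needed. We have made two points of notation precise. First, $\theta_t$ and $\mathcal I_t$ are random, so they appear inside expectations. Second, the step size written in [1] as $\mathcal O(1/(K\sqrt T))$ must have exactly that order, since Eq. (17) there also contains $1/(\eta KT)$.

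## 5 Comparisons and Examples

### 5.1 Comparison with Existing Proofs

Our proof shares with [1, 6] the descent inequality, a count of coordinate coverage, and a bound on the distance between local and global models. It removes the following steps.

- **Decomposition.** The squared update is not split into noise, bias and gradient ([1], Eqs. (11), (12) and (15)).
- **Noise estimates.** The two variance calculations disappear ([1], Eqs. (13) and (14); [6], Lemma 3). The constant $\sigma$ is never used.
- **Absorption.** No gradient term has to be moved to the left-hand side ([1], Eq. (16)). The upper limit $1/(6LK)$ on $\eta$, required in both papers, is therefore unnecessary.

Eq. (4) has $G$ in the term of order $\gamma$, where the explicit estimate inside the proof of [1] has $\sigma^2$. This does not affect the theorem. Appendix B.3 recovers that finer estimate as well, in a few more lines.

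### 5.2 Impact of System Heterogeneity

Both examples below use exact gradients, full participation and $d=4$. The first and last layers each contain one parameter, which is zero and does not affect the loss. The only prunable layer is $(x,y)$, and a client of level $3/4$ keeps its entry of larger magnitude.

For $W=1$, the coefficient $L^2/\Gamma$ of $R_T$ cannot be lowered. Give all clients level $3/4$ and the loss $L(1+\sin x\sin y)$. Its Hessian in $(x,y)$ has eigenvalues $L\cos(x+y)$ and $-L\cos(x-y)$, so it is $L$-smooth.

Start at $(2\varepsilon,\varepsilon)$. Every client receives $(2\varepsilon,0)$, where the derivative in $x$ vanishes, so the model never moves. Assumptions 1–4 hold, with equality in Assumption 1 for $\delta^2=4/5$. Thus $\Gamma=N$, $R_T=N\varepsilon^2$, and for every $T$,

$$\frac{\mathcal E_T}{L^2R_T/\Gamma}=\frac{\cos^2(2\varepsilon)\sin^2\varepsilon}{\varepsilon^2}\longrightarrow1\qquad(\varepsilon\to0).$$

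### 5.3 Impact of Data Heterogeneity

Theorem 1 omits one combination, namely Assumption 5 under the raw convention. In that case the conclusion is false.

Take $K=1$ and two clients of levels $1$ and $3/4$, with

$$F_1=\tfrac12(x+2)^2,\qquad F_2=\tfrac12(x-3)^2 .$$

Start at $(1,0)$. As in [7], let each threshold be the smallest retained magnitude. The thresholds are then $0$ and $1$, so the STE factors on $x$ are $1$ and $3/2$. The raw derivatives $3$ and $-2$ become $3$ and $-3$, which cancel in Eq. (3). Hence the model never moves.

Masking removes only a zero entry, so Assumptions 1, 2, 3 and 5 hold with $\delta_j=0$, $L=1$, $G=9$ and $\sigma=0$. Thus $R_T=0$, while $\mathcal E_T=1/4$ for every $T$ and every $\eta$.

## 6 Conclusion

The FedLASE convergence theorem follows from one scalar inequality, summed with the weights that the server already uses. The argument covers IID and non-IID data together and gives a sharp residual. With IID data it also tolerates any rescaling of the coordinates by factors in $[1,W]$ that are fixed before each minibatch is drawn.

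## References

[1] Anonymous. FedLASE: Performance-balanced system-heterogeneous FL via layer-adaptive submodel extraction. Submitted to *NeurIPS*, 2025.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*, 2017.

[3] H. Yu, S. Yang, and S. Zhu. Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning. In *AAAI*, 2019.

[4] T. Lin, S. U. Stich, L. Barba, D. Dmitriev, and M. Jaggi. Dynamic model pruning with feedback. In *ICLR*, 2020.

[5] A. Mohtashami, M. Jaggi, and S. U. Stich. Masked training of neural networks with partial gradients. In *AISTATS*, 2022.

[6] H. Zhou, T. Lan, G. Venkataramani, and W. Ding. Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction. In *NeurIPS*, 2023.

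[7] F. Wu, X. Wang, Y. Wang, T. Liu, L. Su, and J. Gao. FIARSE: Model-heterogeneous federated learning via importance-aware submodel extraction. In *NeurIPS*, 2024.

[8] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4), 2013.

[9] J. Wang, Z. Xu, Z. Garrett, Z. Charles, L. Liu, and G. Joshi. Local adaptivity in federated learning: Convergence and consistency. arXiv:2106.02305, 2021.

[10] A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

[11] Y. Afzal, J. D. Deng, and H. Zhang. FedFIbOS: Fisher importance based optimal submodelling for heterogeneous federated learning. arXiv:2609.19559, 2026.

[12] G. Hu, Y. Teng, P. Wu, and S. Ma. CA-HFP: Curvature-aware heterogeneous federated pruning with model reconstruction. arXiv:2603.12591, 2026.

[13] D. Fenoglio et al. Federated concept-based models: Interpretable models with distributed supervision. arXiv:2602.04093, 2026.

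[14] Q. Hu, T. Liao, S. Wu, L. Yang, and C. Chen. FedLAGC: Towards high performance system-heterogeneous federated learning via layer-adaptive submodel extraction and gradient correction. In *AAAI*, 2026.

[15] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

## A Related Work

### A.1 Full-Model Training

Telescoping the descent inequality is the standard approach to nonconvex SGD [8]. Bounding local drift by a second moment is familiar from Yu et al. [3]. Wang et al. [9] showed that client-dependent preconditioners can cause a persistent bias, and Section 5.3 is an instance of that effect.

### A.2 Pruned and Biased SGD

The closest argument in spirit is the single-worker analysis of Lin et al. [4], which combines a second-moment bound with a relative pruning error. Completing the square to handle a biased gradient is standard in this literature [4, 10], and Eq. (1) is a weighted form of that device. Our contribution is to apply it before the overlapping average, which makes the federated proof about as short as a single-worker one. Mohtashami et al. [5] allow general masks and perturbations, with step sizes that depend on gradient alignment.

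### A.3 Federated Submodel Training

The coverage index $\Gamma$ comes from Zhou et al. [6]. FIARSE [7] treats the STE by assuming smoothness and an error bound directly for the adjusted gradient, and FedFIbOS [11] builds on that analysis. CA-HFP [12] uses a different aggregation rule and has a pruning term that grows as the step size shrinks. Fenoglio et al. [13] also control a module-wise average through second moments, but take its closeness to the true gradient as an assumption.

## B Standard Assumptions and Proof of Theorem 1

### B.1 Assumptions

Let $\mathbb E_{t,k}$ denote expectation conditional on everything that precedes the minibatches of step $k$ in round $t$, including the sampled set and the masks. Assumptions 3–5 concern sampled clients. In sums over all clients, terms belonging to unsampled clients count as zero.

**Assumption 2: ($L$-smoothness)** Every $\nabla F_n$ is $L$-Lipschitz.

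**Assumption 3: (Bounded Gradient)** $\mathbb E\|g^n_{t,k}\|^2\le G$ for all $n,t,k$.

**Assumption 4: (IID Data)** For all $n,t,k$,

$$\mathbb E_{t,k}\,g^n_{t,k}=\nabla F(\theta^n_{t,k}),\qquad \mathbb E\|g^n_{t,k}-\nabla F_n(\theta^n_{t,k})\|^2\le\sigma^2.$$

**Assumption 5: (Non-IID Data)** For all $t,k,i$, the error

$$e_{t,k,i}=\frac1{|\mathcal N_{t,i}|}\sum_{n\in\mathcal N_{t,i}}\big(g^n_{t,k}-\nabla F(\theta^n_{t,k})\big)_i\qquad(\text{zero if }i\notin\mathcal I_t)$$

satisfies $\mathbb E_{t,k}\,e_{t,k,i}=0$ and $\mathbb E\,e_{t,k,i}^2\le\sigma^2$.

In [1], the mean condition of Assumption 5 has a free index $n$ on its right-hand side. We average over that index, as the variance condition there does. This is weaker than requiring the identity for each $n$.

By Assumption 2, $\nabla F$ is $L$-Lipschitz, so the descent inequality [15, Lemma 1.2.3] holds:

$$F(\theta')\le F(\theta)+\langle\nabla F(\theta),\theta'-\theta\rangle+\tfrac L2\|\theta'-\theta\|^2 .$$

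Assumption 3 makes all iterates square integrable, so every expectation below is finite.

### B.2 Proof of Theorem 1

Fix a round $t$. For an array $z=(z^n_{k,i})$, define

$$\bar z_i=\frac1{K|\mathcal N_{t,i}|}\sum_{n\in\mathcal N_{t,i}}\sum_{k=0}^{K-1}z^n_{k,i}\quad(\text{zero if }i\notin\mathcal I_t),\qquad \mathcal S[z]=\mathbb E\sum_i\bar z_i .$$

Products of arrays are entrywise. The functional $\mathcal S$ is linear and monotone. Jensen's inequality and $|\mathcal N_{t,i}|\ge\Gamma$ give

$$\mathbb E\|\bar z\|^2\le\mathcal S[z^2]\le\frac1\Gamma\sum_{n=1}^N\max_{k<K}\mathbb E\|z^n_k\|^2 . \tag{6}$$

Let $a^n_k=\nabla F(\theta_t)$ and $b^n_k=\nabla F(\theta^n_{t,k})$. Then $\mathcal S[a^2]$ is the $t$th summand of $\mathcal E_T$. We bound the two terms on the right of Eq. (1).

**First term.** Eqs. (2) and (3) say that $\theta_{t+1}=\theta_t-\gamma\,\overline{wg}$. Moreover,

$$\mathbb E\langle\nabla F(\theta_t),\overline{wg}\rangle=\mathcal S[awg]=\mathcal S[awb].$$

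For the last equality, apply $\mathbb E_{t,k}$ to the terms of step $k$. This fixes $a$, $w$ and $\mathcal N_{t,i}$, so we may use the mean condition of Assumption 4, or that of Assumption 5 when $w\equiv1$. With $D_t=\mathbb E[F(\theta_t)-F(\theta_{t+1})]$, the descent inequality, Eq. (6) and Assumption 3 now give

$$2\mathcal S[awb]\le\frac{2D_t}\gamma+L\gamma\,\mathbb E\|\overline{wg}\|^2\le\frac{2D_t}\gamma+\frac{L\gamma W^2NG}\Gamma . \tag{7}$$

**Second term.** Outside the mask, $\theta_t-\theta^n_{t,k}$ equals the pruned part of $\theta_t$. On the mask, it is the sum of $k$ steps, each with second moment at most $\eta^2W^2G$. The two parts have disjoint supports, so

$$\mathbb E\|\theta_t-\theta^n_{t,k}\|^2\le\mathbb E\|\theta_t-\theta_t\odot M^n_t\|^2+k^2\eta^2W^2G .$$

Since $\|a^n_k-b^n_k\|\le L\|\theta_t-\theta^n_{t,k}\|$, Eq. (6) and Assumption 1 yield

$$\mathcal S[(a-b)^2]\le\frac{L^2}\Gamma\Big(\rho\,\mathbb E\|\theta_t\|^2+(K-1)^2\eta^2W^2NG\Big). \tag{8}$$

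**Summation.** Apply $\mathcal S$ to Eq. (1), insert Eqs. (7) and (8), and use $(K-1)\eta\le\gamma$:

$$\mathcal S[a^2]\le\frac{2D_t}\gamma+\frac{W^2NG}\Gamma L\gamma(1+WL\gamma)+\frac{WL^2}\Gamma\rho\,\mathbb E\|\theta_t\|^2 .$$

Averaging over $t$ and using $\sum_{t<T}D_t\le\Delta$ proves Eq. (4). Taking $\gamma=\Theta(1/\sqrt T)$ gives Eq. (5). $\blacksquare$

### B.3 The Variance-Dependent Estimate

This subsection is not needed for Theorem 1. Keep its hypotheses, and let $W=1$ and $2L\gamma\le1$. Put $V=N\sigma^2/\Gamma$ under Assumption 4 and $V=d\sigma^2$ under Assumption 5.

In both cases $\mathbb E\|\bar g-\bar b\|^2\le V$. Under Assumption 4 this follows from Eq. (6), because the conditional mean $b$ minimizes the mean squared deviation of $g$. Under Assumption 5 it follows from Jensen's inequality in $k$. Hence $\mathbb E\|\bar g\|^2\le2\mathcal S[b^2]+2V$.

The equality in Eq. (1) and the first inequality in Eq. (7) now give

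$$\mathcal S[a^2]+\mathcal S[b^2]\le\frac{2D_t}\gamma+2L\gamma\big(\mathcal S[b^2]+V\big)+\mathcal S[(a-b)^2].$$

Since $2L\gamma\le1$, we may drop both terms containing $\mathcal S[b^2]$. Inserting Eq. (8) and averaging over $t$, we obtain

$$\mathcal E_T\le\frac{2\Delta}{\gamma T}+2L\gamma V+\frac{L^2NG\eta^2(K-1)^2}\Gamma+\frac{L^2}\Gamma R_T .$$

Each term is at most its counterpart in Eq. (17) of [1].

## C Limitations

As in [1], the bound concerns only the coordinates trained in each round, and it is informative only when $R_T$ is small. It shows no speedup in the number of clients. We analyze the update in Algorithm 1 of [1], so neither the momentum used in its experiments nor the gradient correction of the related method [14] is covered.
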